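\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\mA}{\mathsf A}
\newcommand{\mP}{\mathsf P}
\newcommand{\mI}{\mathsf I}
\newcommand{\mD}{\mathsf D}
\newcommand{\bb}{\mathbf b}
\newcommand{\bx}{\mathbf x}
\newcommand{\ri}{{\rm i}}
\newcommand{\re}{{\rm e}}
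\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\title{The number of stored preconditioners needed for a $C^s$ family of high-frequency Helmholtz impedance problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many preconditioners must be stored so that every coefficient in a given class is served by one of them? We study this question for the Helmholtz impedance problem on a square or cube ($d=2,3$) at large wavenumber $k$. The zeroth-order coefficient ranges over a fixed nontrapping ball in $C^s$, with $s\geq2$ an integer, and the finite-element space has $k^3h^2$ small and dimension polynomial in $k$. The ``nearby preconditioning'' bounds of Graham--Pembery--Spence and Spence show that $\exp(Ck^{d/s})$ preconditioners suffice. We prove that this is optimal, among arbitrary matrices $\mP$, if one requires $\|\mI-\mP\mA\|\leq\theta<1$ in the energy norm. If one requires only a $k$-independent number of Krylov iterations, then $d/s$ can be lowered to any number greater than $\gamma:=d/(s+1/2)$, but not below $\gamma$. Indeed, reaching relative error $1/10$ in $m\leq k^{1/(8s)}$ iterations from a zero initial guess needs $\exp(ck^{\gamma}/(m^2\log k))$ stored matrices, even for one suitably chosen right-hand side.
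\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

Sampling methods in uncertainty quantification solve the Helmholtz equation $-k^{-2}\Delta u-\epsilon u=f$ for many coefficients $\epsilon$. A good preconditioner for the Galerkin matrix $\mA_\epsilon$ is expensive to build when $k$ is large, so one would like to use each preconditioner for many coefficients. Two strands of work address this.

\paragraph{Preconditioning with a nearby coefficient.}
Building on the analysis of absorption in \cite{GGS}, Graham, Pembery and Spence \cite{GPS21} proved for nontrapping problems that
\begin{equation}\label{eq:nearby}
\|\mI-\mA_{\epsilon_2}^{-1}\mA_{\epsilon_1}\|_{\mD}\leq Ck\|\epsilon_1-\epsilon_2\|_{L^\infty},
\end{equation}
where $\|\cdot\|_\mD$ is the norm inherited from the $k$-weighted $H^1$ norm. Spence \cite{Sp25} proved an abstract version that also covers preasymptotic meshes, trapping, and the Maxwell equations. At the PDE level, the factor $k$ is attained by a particular pair of coefficients \cite[Lemma 2.7]{GPS21}.

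\paragraph{Libraries of preconditioners.}
Call a finite set of stored preconditioners a \emph{library}. Algorithms for choosing a library are given in \cite[\S4.6]{Pe20} and \cite{VS} for the Helmholtz equation, and in \cite{Ve} for diffusion problems. The bound \eqref{eq:nearby} provides a library with a guarantee: cover the class of coefficients by $L^\infty$ balls of radius $c/k$, and store one inverse for each ball.

Sharpness of \eqref{eq:nearby} for one pair does not show that this library is economical. One could measure distance differently, or store matrices that are not Galerkin inverses, or use the fact that Krylov methods can converge quickly when $\|\mI-\mP\mA_\epsilon\|_\mD$ is large. We know of no earlier lower bound on the size of a Helmholtz library that allows for these options, and of no earlier proof that they reduce the exponent in its size.

\paragraph{Content of the present paper.}
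For a nontrapping ball of $C^s$ coefficients in a model problem covered by \cite{Sp25}, we show that
\begin{itemize}
\item no library satisfying the norm bound of \cite{GPS21,Sp25} is essentially smaller than the one given by \eqref{eq:nearby},
\item if only a $k$-independent iteration count is required, then the library can be made as small as if the coefficients had almost half a derivative more, and
\item no choice of matrices and of Krylov method gains more than half a derivative.
\end{itemize}

\subsection{Informal statement of the main results}\label{sec:informal}

\paragraph{The continuous problem.}
We consider the impedance problem on $(-1,1)^d$, $d=2,3$. The coefficient ranges over a $k$-independent set $\cE$ of real, compactly supported perturbations of $1$ with $C^s$ norm at most $1/4$, where $s\geq2$ is an integer. Let
\[
\gamma:=\frac{d}{s+1/2}.
\]

\paragraph{The discrete problem.}
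We use conforming finite elements with $k^3h^2$ sufficiently small and with dimension $N$ at most polynomial in $k$. For linear elements this includes the preasymptotic regime. Let $J_m$ be the least size of a set $\cL\subset\mathbb C^{N\times N}$ such that
\begin{equation}\label{eq:Jm}
\text{for every }\epsilon\in\cE\text{ there is }\mP\in\cL\text{ with }\ \|(\mI-\mP\mA_\epsilon)^m\|_\mD\leq 1/10 .
\end{equation}

\paragraph{The results (Theorems \ref{thm:one}--\ref{thm:upper} and Corollary \ref{cor:J} below).}
For large $k$,
\[
ck^{d/s}\leq\log J_1\leq Ck^{d/s},
\]
whereas, for each fixed $m\geq2$,
\begin{equation}\label{eq:informal}
c_m\frac{k^{\gamma}}{\log k}\leq\log J_m\leq C_m\big(k\sqrt{\log k}\big)^{\gamma_m},
\qquad \gamma_m:=\frac{d}{s+\frac12-\frac1{2m}} .
\end{equation}
Note that $\gamma_m<d/s$ for $m\geq2$, and that $\gamma_m\to\gamma$ as $m\to\infty$. The lower bound in \eqref{eq:informal} holds under a much weaker requirement than \eqref{eq:Jm}: for one particular right-hand side, the $m$th Krylov space need only contain a vector with relative error at most $1/10$.

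\subsection{Discussion}

\subsubsection{How far the results of \cite{GPS21,Sp25} can be improved}

Suppose that the hypothesis ``$k\|\epsilon_1-\epsilon_2\|_{L^\infty}$ is small'' is replaced by any other notion of closeness, and $\mA_{\epsilon_2}^{-1}$ by any matrix determined by $\epsilon_2$. If the conclusion is still a bound $\theta<1$ on the $\mD$-norm of the iteration matrix, then $\exp(ck^{d/s})$ of the new neighbourhoods are needed to cover $\cE$. If the conclusion is a bounded iteration count, then $\exp(ck^\gamma/\log k)$ are needed, and the exponent $\gamma$ can be approached. For $C^2$ coefficients in three dimensions, the two exponents are $3/2$ and $6/5$.

Equivalently, $\log_2 J_m$ is the number of bits of information about the medium on which the preconditioner must depend.

\subsubsection{Where the half derivative comes from}

The following heuristic is not used in the proofs. A perturbation $W$ of the coefficient changes the phase of a wave by about $\frac k2\int W$, with the integral taken along a ray. Suppose that $W$ has size $\ell^s$ and independent signs on cubes of side $\ell$. A ray crosses about $\ell^{-1}$ cubes, so the phase changes by about $k\ell^{s+1/2}$, whereas \eqref{eq:nearby} sees $k\ell^s$. The smallest scale that matters is therefore $\ell=k^{-1/(s+1/2)}$, at which there are $k^\gamma$ cubes. The same half derivative appears in the smoothing property of the X-ray transform \cite{Na}.

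\subsubsection{Earlier ideas used in the proofs}

Bounding the capacity of a polynomial family by its degree and its number of parameters goes back to Vitushkin \cite{Vi} and Warren \cite{Wa}. We do this for Krylov spaces using the tensor-power argument of Welch \cite{We} and Alon \cite{Al}. The main new ingredient of the lower bound is a family of $C^s$ media that shift the phases of nearly $k^\gamma$ crossing beams almost independently (Lemma \ref{lem:beams}).

The upper bound uses cancellation in the Born series of a random potential. Such cancellation was exploited by Bourgain \cite{Bo} and by Cuenin and Merz \cite{CM}. The idea of obtaining it from the noncommutative Khintchine inequality is taken from Black, Drogin and Hern\'andez \cite{BDH}; see also \cite{He}. Lemma \ref{lem:born} is a version for finite-element operators in a variable medium. We turn it into a covering by shifting a Gaussian measure, as in Kuelbs and Li \cite{KL}.

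\subsubsection{Limits of the results}

We do not treat the Maxwell equations, trapping, or perturbations of the leading coefficient. For fixed $m\geq2$, the gap between $\gamma$ and $\gamma_m$ in \eqref{eq:informal} remains open. The smaller libraries come from a probabilistic argument and use complex, discontinuous coefficients; we give no efficient way of searching them. The lower bounds do not restrict preconditioners assembled afresh from the exact coefficient, such as the one obtained by adding absorption.

\paragraph{Outline of the paper.}
\S\ref{sec:class} defines the problem and its discretisation, and \S\ref{sec:recap} gives the bounds on solution operators that we need. The main results are stated in \S\ref{sec:main} and proved in \S\ref{sec:proofs}.

\section{The class of Helmholtz problems considered}\label{sec:class}

Fix $d\in\{2,3\}$ and an integer $s\geq2$. Let $\Omega:=(-1,1)^d$, $\Gamma:=\partial\Omega$, and $Q_0:=[-\frac12,\frac12]^d$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, with a subscript when $\Omega$ is replaced by another set. We also write $\|\cdot\|$ for the operator norm on $L^2(\Omega)$. Let $\cD:=k^{-1}\nabla$, $\cH:=H^1(\Omega)$, and
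\[
\|v\|_\cH^2:=\|\cD v\|^2+\|v\|^2,\qquad \|v\|_{H^2_k}^2:=\sum_{|\alpha|\leq2}\|k^{-|\alpha|}\partial^\alpha v\|^2 .
\]
For $\epsilon\in L^\infty(\Omega;\mathbb C)$, let
\[
a_\epsilon(u,v):=(\cD u,\cD v)-\ri k^{-1}(u,v)_\Gamma-(\epsilon u,v).
\]
This form is a special case of \cite[Lemma 2.2(ii)]{Sp25}. It corresponds to the operator $-k^{-2}\Delta-\epsilon$ with the boundary condition $\cD_nu-\ri u=0$, where $\cD_n:=k^{-1}\partial_n$. The class of coefficients is
\[
\cE:=\Big\{1+V\ :\ V\in C^s(\mathbb R^d;\mathbb R),\ \operatorname{supp}V\subset Q_0,\ \max_{|\alpha|\leq s}\|\partial^\alpha V\|_{L^\infty}\leq\tfrac14\Big\}.
\]

\begin{assumption}[The finite-element space]\label{ass:fem}
The space $\cH_N\subset\cH$ has a basis $\{\phi_j\}_{j=1}^N$ of real-valued functions, and $N\leq k^{C_{\rm dim}}$. There is $h>0$ such that $k^3h^2\leq c_0$ and
\[
\min_{v_N\in\cH_N}\|v-v_N\|_\cH\leq C_{\rm app}\,kh\,\|v\|_{H^2_k}\quad\text{for all }v\in H^2(\Omega).
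\]
\end{assumption}

Three remarks fix our conventions.
\begin{itemize}
\item The approximation property holds for Lagrange elements on shape-regular meshes of width $h$. The bound on $N$ is needed only for Theorem \ref{thm:upper}.
\item The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,s,C_{\rm app},C_{\rm dim}$. Throughout, Assumption \ref{ass:fem} holds with $c_0$ sufficiently small, and $k\geq k_0$ with $k_0$ sufficiently large, depending on the same quantities.
\item A \emph{$\delta$-net} is a subset of $\cE$ within $L^\infty$ distance $\delta$ of every element of $\cE$. By the entropy bound of Kolmogorov and Tikhomirov \cite{KT}, for $0<\delta\leq1$ there is a $\delta$-net $\cN$ with
\begin{equation}\label{eq:KT}
\log|\cN|\leq C\delta^{-d/s}.
\end{equation}
\end{itemize}

\section{Bounds on the continuous and discrete solution operators}\label{sec:recap}

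When the following problems are uniquely solvable, we define $R_\epsilon:L^2\to\cH$ and $R^N_\epsilon:L^2\to\cH_N$ by
\[
a_\epsilon(R_\epsilon f,v)=(f,v)\ \text{ for all }v\in\cH,\qquad
a_\epsilon(R^N_\epsilon f,v_N)=(f,v_N)\ \text{ for all }v_N\in\cH_N .
\]
Testing with $u_N=R^N_\epsilon f$ and taking real parts gives
\begin{equation}\label{eq:energy}
\|u_N\|_\cH^2\leq(1+\|\epsilon\|_{L^\infty})\|u_N\|^2+\|f\|\|u_N\| .
\end{equation}
We identify bounded functions with multiplication operators. The Galerkin equations for $\epsilon+W$ are equivalent to $u_N=R^N_\epsilon(f+Wu_N)$. Thus, if $I-R^N_\epsilon W$ is invertible on $L^2$, then $R^N_{\epsilon+W}$ exists and
\begin{equation}\label{eq:resolvent}
R^N_{\epsilon+W}=(I-R^N_\epsilon W)^{-1}R^N_\epsilon .
\end{equation}

For $\ell^{-1}\in\mathbb N$, let $\cQ_\ell$ be the partition of $Q_0$ into cubes of side $\ell$, and let $x_Q$ denote the centre of a cube $Q$. We call $\ell$ \emph{admissible} if also $\ell\geq k^{-1/2}$. For an operator $T$ on $L^2$, let
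\[
\tn{T}:=\max_{w,w'\in\cW_\ell}\|wTw'\|,\qquad \cW_\ell:=\{1\}\cup\{\ell^{-1/2}1_Q:Q\in\cQ_\ell\}.
\]
The goal of this section is the bound $\tn{R^N_\epsilon}\leq Ck$. The methods are standard: Rellich and Morawetz multipliers as in \cite{PV,GPS19}, and the elliptic projection as in \cite{FW,Wu}. We give the proofs because we need these particular localised norms.

\begin{lemma}[$H^2$ regularity]\label{lem:H2}
If $u\in\cH$ and $F\in L^2(\Omega)$ satisfy $a_0(u,v)=(F,v)$ for all $v\in\cH$, then $\|u\|_{H^2_k}\leq C(\|F\|+\|u\|_\cH)$.
\end{lemma}

\begin{proof}
Let $\widetilde u:=\re^{-\ri k|x|^2/2}u$. Since $\partial_n(|x|^2/2)=1$ on $\Gamma$, the function $\widetilde u$ satisfies the homogeneous Neumann condition weakly. By the product rule, $k^{-2}\|\Delta\widetilde u\|\leq C(\|F\|+\|u\|_\cH)$. Expanding in cosines gives $\|\nabla^2\widetilde u\|=\|\Delta\widetilde u\|$, and the result follows from the product rule again.
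\end{proof}

\begin{lemma}[Global and local nontrapping bounds]\label{lem:cts}
Let $\epsilon\in\cE$ and let $\ell$ be admissible. For $u\in H^2(\Omega)$, with $f:=-k^{-2}\Delta u-\epsilon u$ and $g:=\cD_nu-\ri u$,
\begin{equation}\label{eq:stab}
\|u\|_\cH\leq C\big(k\|f\|+\|g\|_\Gamma\big).
\end{equation}
Moreover $R_\epsilon$ exists, $\tn{R_\epsilon}\leq Ck$, and $\|R_\epsilon w\|_{L^2\to H^2_k}\leq Ck$ for all $w\in\cW_\ell$.
\end{lemma}

\begin{proof}
Let $[u]:=|u|+|\cD u|$ and $\cR:=k\int_\Omega|f|[u]+\|g\|_\Gamma^2$. The imaginary and real parts of Green's identity give
\begin{equation}\label{eq:green}
\|u\|_\Gamma^2+\|\cD_nu\|_\Gamma^2\leq C\cR,\qquad \tfrac34\|u\|^2\leq\|\cD u\|^2+C\cR .
\end{equation}
For smooth real $\Psi$, integration by parts gives
\begin{align}
&\Re\int_\Omega f\big(\nabla\Psi\cdot\nabla\bar u+\tfrac12\Delta\Psi\,\bar u\big)\nonumber\\
&\quad=\int_\Omega\Big((\nabla^2\Psi\,\cD u)\cdot\cD\bar u+\tfrac12\nabla\Psi\cdot\nabla\epsilon\,|u|^2+\tfrac1{2k}\Re\big(\bar u\,\nabla\Delta\Psi\cdot\cD u\big)\Big)\label{eq:mult}\\
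&\qquad+\int_\Gamma\Big(\tfrac12\partial_n\Psi\big(|\cD u|^2-\epsilon|u|^2\big)-\Re\Big[\cD_nu\big(\nabla\Psi\cdot\cD\bar u+\tfrac1{2k}\Delta\Psi\,\bar u\big)\Big]\Big).\nonumber
\end{align}
First take $\Psi=|x|^2/2$. Since $\frac12|x\cdot\nabla\epsilon|\leq\frac3{16}$, \eqref{eq:green} bounds the term containing $\nabla\epsilon$ by $\frac14\|\cD u\|^2+C\cR$. By \eqref{eq:green} and Young's inequality, the boundary integral is at least $\frac14\|\cD u\|_\Gamma^2-C\cR$. Therefore
\begin{equation}\label{eq:global}
\|[u]\|^2+\|[u]\|_\Gamma^2\leq C\cR .
\end{equation}
This implies \eqref{eq:stab}. Existence of $R_\epsilon$ follows from \eqref{eq:stab}, Lemma \ref{lem:H2}, and the Fredholm alternative.

Next, for $Q\in\cQ_\ell$, take $\Psi=(\ell^2+|x-x_Q|^2)^{1/2}$. Then $\nabla^2\Psi\geq\ell^2\Psi^{-3}$, $|\nabla\Psi|\leq1$, and $|\Delta\Psi|+|\nabla\Delta\Psi|\leq C\ell^{-2}\leq Ck$. By \eqref{eq:global}, every term of \eqref{eq:mult} other than the Hessian term is bounded by $C\cR$. Hence $\ell^{-1}\|\cD u\|_{2Q}^2\leq C\cR$, where $2Q\subset\overline\Omega$ is the concentric cube of side $2\ell$.

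Let $0\leq\chi\leq1$ equal $1$ on $Q$ and vanish outside $2Q$, with $|\nabla\chi|\leq C/\ell$. Testing the PDE with $\chi u$ gives
\[
\ell^{-1}\|u\|_Q^2\leq C\Big(\ell^{-1}\|\cD u\|_{2Q}^2+k^{-1}\ell^{-2}\|[u]\|^2+\ell^{-1}\int_\Omega|f||u|\Big)\leq C\cR .
\]
Thus $\|w[u]\|^2\leq C\cR$ for all $w\in\cW_\ell$.

Now let $u=R_\epsilon w'f_0$ with $w'\in\cW_\ell$, so that $\cR\leq k\|f_0\|\|w'[u]\|$. Choosing $w=w'$ gives $\cR\leq Ck^2\|f_0\|^2$, and hence $\|w[u]\|\leq Ck\|f_0\|$ for every $w\in\cW_\ell$. The $H^2_k$ bound follows from Lemma \ref{lem:H2}, since $|w'|\leq k$.
\end{proof}

\begin{lemma}[The discrete bounds]\label{lem:dis}
Let $\epsilon\in\cE$ and let $\ell$ be admissible. Then $R^N_\epsilon$ exists,
\begin{equation}\label{eq:dis}
\|(R_\epsilon-R^N_\epsilon)f\|\leq Cc_0\,k\|f\|,\qquad\text{and}\qquad \tn{R^N_\epsilon}+\|R^N_\epsilon\|_{L^2\to\cH}\leq Ck .
\end{equation}
\end{lemma}

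\begin{proof}
The bilinear form $\widetilde a_\epsilon(u,v):=a_\epsilon(u,\bar v)$ is symmetric. The form $a_{-1}$ is coercive, and it is continuous uniformly in $k$ by the multiplicative trace inequality. Let $\Pi$ be its Galerkin projection onto $\cH_N$. By C\'ea's lemma, the Aubin--Nitsche argument, and Lemma \ref{lem:H2},
\[
\|v-\Pi v\|+kh\|v-\Pi v\|_\cH\leq C(kh)^2\|v\|_{H^2_k}.
\]
Let $u=R_\epsilon f$, let $u_N$ be any Galerkin solution with the same data, and let $z=R_\epsilon\widetilde f$ with $\widetilde f\in L^2$. By Galerkin orthogonality for the two forms,
\[
\int_\Omega(u-u_N)\widetilde f=\widetilde a_\epsilon(u-u_N,z-\Pi z)
=\widetilde a_{-1}(u-\Pi u,z-\Pi z)-\int_\Omega(1+\epsilon)(u-u_N)(z-\Pi z).
\]
Hence
\begin{equation}\label{eq:dual}
\Big|\int_\Omega(u-u_N)\widetilde f\Big|\leq C(kh)^2\|z\|_{H^2_k}\big(\|u\|_{H^2_k}+\|u-u_N\|\big).
\end{equation}
Since $\|z\|_{H^2_k}\leq Ck\|\widetilde f\|$ and $c_0$ is small, $\|u-u_N\|\leq Cc_0\|u\|_{H^2_k}$. This gives uniqueness, hence existence, and the first bound in \eqref{eq:dis}.

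Now take $f=w'f_0$ and $\widetilde f=wf_1$, with $w,w'\in\cW_\ell$. By Lemma \ref{lem:cts}, the right-hand side of \eqref{eq:dual} is at most $Ck^4h^2\|f_0\|\|f_1\|$. Thus $\tn{R_\epsilon-R^N_\epsilon}\leq Cc_0k$, and so $\tn{R^N_\epsilon}\leq Ck$. The $L^2\to\cH$ bound follows from \eqref{eq:energy}.
\end{proof}

\section{Statement of the main results}\label{sec:main}

\subsection{Notation for the Galerkin matrices and Krylov spaces}

We identify elements of $\cH_N$ with their coefficient vectors. The norm $\|\cdot\|_\cH$ then becomes a vector norm $\|\cdot\|_\mD$, and we use the same symbol for the induced matrix norm. Let $(\mA_\epsilon)_{ij}:=a_\epsilon(\phi_j,\phi_i)$. Whenever $\mA_{\epsilon_2}$ is invertible,
\begin{equation}\label{eq:iter}
(\mI-\mA_{\epsilon_2}^{-1}\mA_{\epsilon_1})v_N=R^N_{\epsilon_2}\big((\epsilon_1-\epsilon_2)v_N\big)\quad\text{for all }v_N\in\cH_N .
\end{equation}
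Given $f\in L^2(\Omega)$ and $\mP\in\mathbb C^{N\times N}$, let $\bb_i:=(f,\phi_i)$ and
\[
\cK_m(\mP,\epsilon,f):=\operatorname{span}\big\{(\mP\mA_\epsilon)^j\mP\bb:0\leq j<m\big\}\subset\cH_N .
\]
With a zero initial guess, this space contains the $m$th iterate of left- or right-preconditioned GMRES in any inner product. It also contains the $m$th fixed-point iterate, defined by
\begin{equation}\label{eq:fixed}
\bx^0:=0,\qquad \bx^{j+1}:=\bx^j+\mP(\bb-\mA_\epsilon\bx^j),
\end{equation}
whose error is $R^N_\epsilon f-\bx^m=(\mI-\mP\mA_\epsilon)^mR^N_\epsilon f$.

\subsection{The main results: lower and upper bounds on the size of a library}

Each of the following results holds in the setting of \S\ref{sec:class}, under Assumption \ref{ass:fem} with $c_0$ sufficiently small, and for $k\geq k_0$.

\begin{theorem}[Optimality of nearby preconditioning for the norm criterion]\label{thm:one}
Fix $0<\theta<1$. Let $J$ be the least size of a set $\cL\subset\mathbb C^{N\times N}$ such that for every $\epsilon\in\cE$ there is $\mP\in\cL$ with $\|\mI-\mP\mA_\epsilon\|_\mD\leq\theta$. Then, with $c,C,k_0$ depending also on $\theta$,
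\[
ck^{d/s}\leq\log J\leq Ck^{d/s}.
\]
\end{theorem}

\begin{theorem}[Lower bound for all preconditioners and Krylov methods]\label{thm:lower}
There are constants $c,\tau_0>0$ such that, for each integer $1\leq m\leq k^{1/(8s)}$, there are $f\in L^2(\Omega)$ and a nonempty finite set $\cE'\subset\cE$ with the following property. For every $\mP\in\mathbb C^{N\times N}$, the proportion of $\epsilon\in\cE'$ satisfying
\begin{equation}\label{eq:success}
\min_{v_N\in\cK_m(\mP,\epsilon,f)}\|R^N_\epsilon f-v_N\|\leq\max\Big\{\tfrac1{10}\|R^N_\epsilon f\|_\cH,\ \tau_0k\|f\|\Big\}
\end{equation}
is at most $\exp(-ck^\gamma/(m^2\log k))$. Consequently, if for every $\epsilon\in\cE$ some $\mP\in\cL$ satisfies \eqref{eq:success}, then
\[
\log|\cL|\geq\frac{c\,k^{\gamma}}{m^2\log k}.
\]
\end{theorem}

\begin{theorem}[A smaller library]\label{thm:upper}
Let $k^{-1/5}\leq\eta\leq1/2$ and $\Lambda:=k\sqrt{\log k}/\eta$. There is a set $\cL$ of matrices of the form $\mA_{\widetilde\epsilon}^{-1}$, $\widetilde\epsilon\in L^\infty(\Omega;\mathbb C)$, with
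\[
\log|\cL|\leq C\Lambda^\gamma
\]
and the following property. For every $\epsilon\in\cE$ there is $\mP\in\cL$ such that, for all $m\geq1$,
\begin{equation}\label{eq:up1}
\|(\mI-\mP\mA_\epsilon)^m\|_\mD\leq C\Lambda^{1/(2s+1)}\eta^m,
\end{equation}
and, for all $f\in L^2(\Omega)$, the iterates \eqref{eq:fixed} satisfy
\begin{equation}\label{eq:up2}
\|R^N_\epsilon f-\bx^m\|_\cH\leq C\eta^m\,k\|f\| .
\end{equation}
The constants $C$ and $k_0$ are independent of $\eta$ and $m$.
\end{theorem}

\begin{corollary}[Bounds on $J_m$]\label{cor:J}
For each fixed $m\geq2$, the bounds \eqref{eq:informal} hold for $k\geq k_0(m)$. For $m=\lceil\log k\rceil$,
\[
ck^\gamma(\log k)^{-3}\leq\log J_m\leq Ck^\gamma(\log k)^{\gamma/2}.
\]
\end{corollary}

\begin{proof}
If $\|(\mI-\mP\mA_\epsilon)^m\|_\mD\leq1/10$, then $\bx^m$ shows that \eqref{eq:success} holds. Theorem \ref{thm:lower} therefore gives both lower bounds.

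For fixed $m\geq2$, apply Theorem \ref{thm:upper} with $\eta=c'(k\sqrt{\log k})^{-1/(m(2s+1)-1)}$. This exceeds $k^{-1/5}$ for large $k$, because $m(2s+1)-1\geq9$. The right-hand side of \eqref{eq:up1} equals $C(c')^{m-1/(2s+1)}$, which is at most $1/10$ for a small constant $c'$, and $\Lambda^\gamma=(c')^{-\gamma}(k\sqrt{\log k})^{\gamma_m}$. For $m=\lceil\log k\rceil$, take $\eta=1/2$; the right-hand side of \eqref{eq:up1} then tends to zero.
\end{proof}

\begin{remark}[Implications for GMRES]
Apply GMRES in the $\mD$ inner product to $\mP\mA_\epsilon\bx=\mP\bb$, with $\mP$ from Theorem \ref{thm:upper} and zero initial guess. After $m$ steps, the relative residual is at most the right-hand side of \eqref{eq:up1}. By \eqref{eq:up1} and the Neumann series, $\mP\mA_\epsilon$ and its inverse both have norm at most $C\Lambda^{1/(2s+1)}$. The relative error is therefore at most $C\Lambda^{3/(2s+1)}\eta^m$.

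Taking $\eta$ to be a small negative power of $k$ shows that, for any $\gamma'>\gamma$, a library of size $\exp(k^{\gamma'})$ gives any fixed relative error in a $k$-independent number of GMRES iterations. By Theorem \ref{thm:lower}, this is false for every $\gamma'<\gamma$. For such $\gamma'$, the worst-case number of iterations needed for relative error $1/10$ grows at least like a positive power of $k$.
\end{remark}

\begin{remark}[Errors measured relative to the data]
Suppose instead that the target is an error of at most $\tau_0k\|f\|$ for all $f$. Apply Theorem \ref{thm:lower}, and \eqref{eq:up2} with $\eta$ a small constant. For \emph{every} fixed $m\geq1$, the least value of $\log|\cL|$ then lies between $c_mk^\gamma/\log k$ and $Ck^\gamma(\log k)^{\gamma/2}$.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

Theorem \ref{thm:one} is proved in \S\ref{sec:one}, Theorem \ref{thm:lower} in \S\S\ref{sec:alg}--\ref{sec:lower}, and Theorem \ref{thm:upper} in \S\S\ref{sec:born}--\ref{sec:upper}. Both lower bounds use the following identity of geometric optics. If $\omega$ is a unit vector and $2\omega\cdot\nabla\varphi=kV$, then, for any smooth amplitude $A$,
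\begin{equation}\label{eq:WKB}
(-k^{-2}\Delta-1-V)\big(\re^{\ri k\omega\cdot x+\ri\varphi}A\big)
=-\re^{\ri k\omega\cdot x}\Big(2\ri k^{-1}\re^{\ri\varphi}\,\omega\cdot\nabla A+k^{-2}\Delta(\re^{\ri\varphi}A)\Big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:one}}\label{sec:one}

By \eqref{eq:iter} and \eqref{eq:dis}, the bound \eqref{eq:nearby} holds for all $\epsilon_1,\epsilon_2\in\cE$; this is the argument of \cite{GPS21,Sp25}. The upper bound on $J$ follows from \eqref{eq:KT} with $\delta=\theta/(Ck)$.

For the lower bound, suppose that one matrix $\mP$ serves both $\epsilon_1$ and $\epsilon_2$. Then
\begin{equation}\label{eq:pair}
\|\mI-\mA_{\epsilon_2}^{-1}\mA_{\epsilon_1}\|_\mD
=\|(\mP\mA_{\epsilon_2})^{-1}(\mP\mA_{\epsilon_2}-\mP\mA_{\epsilon_1})\|_\mD\leq\frac{2\theta}{1-\theta}.
\end{equation}
We construct many coefficients, no two of which satisfy \eqref{eq:pair}.

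Fix a real, nonzero $\Phi\in C_c^\infty((0,1)^d)$, and let $K\geq1$. In this proof $c$ and $C$ are independent of $K$, but $k_0$ may depend on $K$. For an even integer $\lambda$ and $t\in\{0,1\}^{\lambda^d}$, let
\[
V_t(x):=\frac Kk\sum_{\nu}t_\nu\,(\partial_1\Phi)(\lambda x-\nu),\qquad \nu\in\{-\lambda/2,\dots,\lambda/2-1\}^d .
\]
We can choose $\lambda$ between $c(k/K)^{1/s}$ and $k^{1/2}$ so that $1+V_t\in\cE$ for all $t$. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Ts}, there are at least $2^{\lambda^d/8}$ vectors $t$, any two of which differ in at least $\lambda^d/8$ entries. For two of these, $W:=V_{t'}-V_t$ satisfies $\|W\|\geq cK/k$ and $\|W\|_{L^\infty}\leq CK/k$.

Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $Q_0$, and let
\[
\varphi:=\frac K{2\lambda}\sum_\nu t_\nu\Phi(\lambda x-\nu),\qquad z:=\re^{\ri kx_1+\ri\varphi}\chi,\qquad f:=(-k^{-2}\Delta-1-V_t)z .
\]
By \eqref{eq:WKB}, $\|f\|\leq Ck^{-1}+Ck^{-2}(K^2+K\lambda)\leq Ck^{-1}$. Since $z=R_{1+V_t}f$, Lemmas \ref{lem:cts} and \ref{lem:dis} give $\|z\|_{H^2_k}\leq C$ and $\|z-z_N\|\leq Cc_0$, where $z_N:=R^N_{1+V_t}f$.

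Since $\lambda\leq k$, we have $\|W\bar z\|_{H^2_k}\leq CK/k$. Hence there is $v_N\in\cH_N$ with $\|W\bar z-v_N\|_\cH\leq CKh$ and $\|v_N\|_\cH\leq CK/k$. By symmetry of the bilinear form, and since $|z|=1$ on $Q_0$,
\[
\Big|\int_\Omega f\,R^N_{1+V_t}(Wv_N)\Big|=\Big|\int_\Omega z_NWv_N\Big|
\geq\|W\|^2-C(c_0+kh)\frac{K^2}{k^2}\geq c\frac{K^2}{k^2}.
\]
Therefore $\|R^N_{1+V_t}(Wv_N)\|\geq cK^2/k\geq cK\|v_N\|_\cH$. By \eqref{eq:iter}, this contradicts \eqref{eq:pair} once $K$ is large enough in terms of $\theta$. Thus $J\geq2^{\lambda^d/8}$. \qed

\subsection{The number of vectors that a polynomial family of subspaces can approximate}\label{sec:alg}

For $t,t'\in\mathbb R^n$, let $\operatorname{eq}(t,t')$ be the number of indices $i$ with $t_i=t_i'$.

\begin{lemma}\label{lem:alg}
There is an absolute constant $C_*\geq1$ with the following property. Let $I\subset\mathbb R$ have $q\geq3$ elements, and let $\cT\subset I^n$. Let $e_t$, $t\in\cT$, be unit vectors in a finite-dimensional complex Hilbert space $\mathcal X$ such that
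\begin{equation}\label{eq:overlap}
|(e_t,e_{t'})_{\mathcal X}|\leq\frac1{20}+\frac{\operatorname{eq}(t,t')}{n}\quad\text{for all }t,t'\in\cT .
\end{equation}
Let $m\leq n$, and let $p_1,\dots,p_m:\mathbb R^n\to\mathcal X$ be polynomials of total degree at most $m$. Then the set
\[
\Sigma:=\Big\{t\in\cT:\operatorname{dist}\big(e_t,\operatorname{span}\{p_1(t),\dots,p_m(t)\}\big)\leq\tfrac27\Big\}
\]
has at most $(C_*mq^{1/5})^n$ elements.
\end{lemma}

\begin{proof}
Let $\beta:=\lceil\log q\rceil$ and $r:=\beta n$. The map
\[
(\xi,t)\mapsto\Big(\sum_{j=1}^m\xi_jp_j(t)\Big)^{\otimes r}\in\mathcal X^{\otimes r}
\]
is a polynomial of degree at most $r$ in $\xi\in\mathbb C^m$ and at most $rm$ in $t$. Its values lie in the span $E$ of its coefficients. Since $m\leq n$ and $\binom an\leq(\re a/n)^n$,
\[
\dim E\leq\binom{r+n}{n}\binom{rm+n}{n}\leq(4\re^2\beta^2m)^n .
\]
If $t\in\Sigma$, then the span of the $p_j(t)$ contains a unit vector $x$ with $|(e_t,x)_{\mathcal X}|^2\geq45/49\geq\re^{-1/10}$. Since $x^{\otimes r}\in E$, the orthogonal projection $\Pi_E$ satisfies $\|\Pi_Ee_t^{\otimes r}\|^2\geq\re^{-r/10}$.

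Let $\mathsf G$ be the Gram matrix of the vectors $e_t^{\otimes r}$, $t\in\cT$. For every unit vector $y$, $\sum_t|(e_t^{\otimes r},y)|^2\leq\|\mathsf G\|_2$. Summing over an orthonormal basis of $E$ gives
\[
|\Sigma|\,\re^{-r/10}\leq\|\mathsf G\|_2\dim E .
\]
By \eqref{eq:overlap} and the inequality $a\leq\re^{a-1}$, we have $|\mathsf G_{tt'}|\leq\exp(\beta\operatorname{eq}(t,t')-19r/20)$. The norm of a Hermitian matrix is at most its largest absolute row sum, so
\[
\|\mathsf G\|_2\leq\re^{-19r/20}(\re^\beta+q-1)^n\leq2^n\re^{r/20}.
\]
Hence $|\Sigma|\leq(8\re^2m\beta^2\re^{3\beta/20})^n$. The result follows because $\beta^2\re^{3\beta/20}$ is at most an absolute constant times $q^{1/5}$.
\end{proof}

\subsection{A family of media with almost independent phase shifts}\label{sec:beams}

Let $S:=\{x\in\Omega:|x_1|<1/4\}$.

\begin{lemma}\label{lem:beams}
Let $L$ be an integer with $1\leq L\leq k^{1/(6s)}$. There exist an integer
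\begin{equation}\label{eq:n}
n\geq\max\Big\{L,\ \frac{c\,k^\gamma}{L^{8/5}\log k}\Big\},
\end{equation}
a linear map $t\mapsto V_t$ on $\mathbb R^n$, a set $\cT\subset\{-L,\dots,L\}^n$ with $|\cT|\geq\frac12(2L+1)^n$, and a function $f$ with $\|f\|\leq C/k$, such that the following hold. For $t\in\cT$, we have $1+V_t\in\cE$, and $u_t:=R^N_{1+V_t}f$ satisfies
\[
\|u_t\|_\cH\leq2,\qquad\|u_t\|_S\geq7/10 .
\]
The functions $e_t:=u_t|_S/\|u_t\|_S$ satisfy \eqref{eq:overlap} in $L^2(S)$, and the $V_t$, $t\in\cT$, are distinct.
\end{lemma}

\begin{proof}
The medium is a sum of $n$ tubes of width about $\lambda^{-1}$ pointing in $M$ directions, and $f$ launches one beam along each tube.

Let $0<\delta\leq1/4$ be a small constant, fixed at the end. Constants $C$ and $O(\cdot)$ are independent of $\delta$, while $C_\delta$ may depend on it. The notation $o(1)$ refers to $k\to\infty$ with $\delta$ fixed, uniformly in $L$ and $t$.

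\paragraph{Step 1: definition of the media.}
Let $\lambda$ be the largest multiple of $4$ with $L^{1/2}\lambda^{s+1/2}\leq k$, and let
\[
M:=\Big\lfloor\frac{\delta^3\lambda}{L\log k}\Big\rfloor,\qquad n:=M(\lambda/2)^{d-1}.
\]
Since $s\geq2$ and $L\leq k^{1/(6s)}\leq k^{1/12}$, for large $k$ we have
\begin{equation}\label{eq:scales}
L^3\leq k^{1/(2s)}\leq\lambda\leq k^{2/5},\qquad L^2\lambda^2\leq k^{29/30}.
\end{equation}
In particular $M\to\infty$, $n\geq L$, and $n\geq C_\delta^{-1}k^\gamma L^{-1-\gamma/2}/\log k$. Since $\gamma\leq6/5$, this gives \eqref{eq:n} once $\delta$ is fixed.

For $1\leq j\leq M$, let
\[
b_j:=j\delta/M,\qquad\kappa_j:=(1+b_j^2)^{1/2},\qquad\omega_j:=\kappa_j^{-1}(1,b_j,0),\qquad y_j(x):=(x_2-b_jx_1,\,x_3),
\]
where the last entries of $\omega_j$ and $y_j$ are omitted if $d=2$. The map $y_j$ is constant on lines parallel to $\omega_j$.

Fix real $\Phi,\psi\in C_c^\infty((0,1)^{d-1})$ with $\partial_1\Phi=1$ on $\operatorname{supp}\psi$ and $\int\psi^2=2^{d-1}$. Fix a real $\chi\in C_c^\infty(-\frac12,\frac12)$ equal to $1$ on $[-\frac14,\frac14]$. Index $t\in\mathbb R^n$ by pairs $(j,\nu)$ with $\nu\in\{-\lambda/4,\dots,\lambda/4-1\}^{d-1}$, and let
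\[
\widetilde v_j(y):=\sum_\nu t_{j\nu}\Phi(\lambda y-\nu),\qquad v_j:=\lambda^{-1}\partial_1\widetilde v_j,\qquad
V_t(x):=\frac{\chi(x_1)}{\delta k}\sum_{j=1}^Mv_j(y_j(x)).
\]
Then $V_t$ is real, smooth, and supported in $Q_0$. From now on $t\in\{-L,\dots,L\}^n$.

\paragraph{Step 2: at least half of the media lie in $\cE$.}
Choose $t$ uniformly at random. For fixed $x$ and $|\alpha|\leq s$, $\partial^\alpha V_t(x)$ is a sum of at most $M$ independent mean-zero terms, each bounded by $CL\lambda^s/(\delta k)$. By Hoeffding's inequality,
\[
\mathbb P\big(|\partial^\alpha V_t(x)|>\tfrac18\big)\leq2\exp\Big(-\frac{\delta^2k^2}{CML^2\lambda^{2s}}\Big)\leq2k^{-1/(C\delta)}.
\]
For every $t$, the derivatives of $V_t$ of order at most $s+1$ are bounded by $CML\lambda^{s+1}/(\delta k)\leq C\lambda^{3/2}=o(k)$. It is therefore enough to bound $\partial^\alpha V_t$ by $1/8$ on a grid of spacing $k^{-1}$. By a union bound over $Ck^d$ events, for small $\delta$ the set $\cT:=\{t:1+V_t\in\cE\}$ has probability at least $1/2$.

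\paragraph{Step 3: each beam feels essentially only its own tube.}
Define
\[
\varphi_j(x):=\frac{k\kappa_j}2\int_{-1}^{x_1}V_t\big(x+(r-x_1)\kappa_j\omega_j\big)\,dr .
\]
Then $2\omega_j\cdot\nabla\varphi_j=kV_t$, and $\varphi_j=0$ for $x_1\leq-1/2$. On the line of integration, $y_i$ equals $y_j(x)+(b_j-b_i)r\mathbf e$, where $\mathbf e$ is the first coordinate vector of $\mathbb R^{d-1}$. With $X(x_1):=\int_{-1}^{x_1}\chi$, we therefore have
\begin{equation}\label{eq:phase}
\varphi_j=\frac{\kappa_j}{2\delta}X(x_1)\,v_j(y_j)+\rho_j,
\end{equation}
where $\rho_j$ collects the directions $i\neq j$. Integrating by parts in $r$ gives
\[
\rho_j=\frac{\kappa_j}{2\delta}\sum_{i\neq j}\frac1{\lambda(b_j-b_i)}\Big(\chi(x_1)\widetilde v_i(y_i)-\int_{-1}^{x_1}\chi'(r)\,\widetilde v_i\big(y_j+(b_j-b_i)r\mathbf e\big)\,dr\Big).
\]
Since $\sum_{i\neq j}|b_j-b_i|^{-1}\leq C\delta^{-1}M\log k$, the choice of $M$ implies that, on $\overline\Omega$,
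\begin{equation}\label{eq:rho}
|\partial^\alpha\rho_j|\leq C\delta\lambda^{|\alpha|}\quad\text{and}\quad|\partial^\alpha\varphi_j|\leq C_\delta L\lambda^{|\alpha|}\qquad\text{for }|\alpha|\leq3 .
\end{equation}
The function $V_t$ determines the $\varphi_j$. On a line where $\lambda y_j-\nu\in\operatorname{supp}\psi$, the phase $\varphi_j$ increases across $S$ by $\kappa_jt_{j\nu}/(4\delta)+O(\delta)$. For small $\delta$ this determines the integer $t_{j\nu}$, so the $V_t$ are distinct.

\paragraph{Step 4: different directions are almost orthogonal.}
For a tuple $F=(F_j)_{j=1}^M$ of functions, let $\mathcal SF:=M^{-1/2}\sum_j\re^{\ri k\omega_j\cdot x}F_j$. Suppose that $F_j,F_j'\in C^1(\overline\Omega)$ vanish for $|x_2|\geq3/4$, are bounded by $C_\delta$, and have gradients bounded by $C_\delta L\lambda$. We claim that, uniformly over the cross-sections $\Omega_r:=\overline\Omega\cap\{x_1=r\}$, $-1\leq r\leq1$,
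\begin{equation}\label{eq:orth}
(\mathcal SF,\mathcal SF')_{\Omega_r}=\frac1M\sum_{j=1}^M(F_j,F_j')_{\Omega_r}+o(1).
\end{equation}
Indeed, the second entries of $\omega_i$ and $\omega_j$ differ by at least $\delta|i-j|/(2M)$. One integration by parts in $x_2$ bounds the total contribution of the terms $i\neq j$ by $C_\delta L\lambda M(\log k)/k\leq C_\delta\lambda^2/k$. This is $o(1)$ by \eqref{eq:scales}.

\paragraph{Step 5: approximation of the solution.}
Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-\frac34]$ and to $1$ on $[-\frac12,\infty)$. Let $\sigma(y):=\sum_\nu\psi(\lambda y-\nu)$, so that $\int\sigma^2=1$. Define
\[
B_j:=\zeta(x_1)\sigma(y_j)\re^{\ri\varphi_j},\qquad U_t:=\mathcal SB,\qquad
f:=-2\ri k^{-1}\mathcal S\big(\kappa_j^{-1}\zeta'(x_1)\sigma(y_j)\big)_j .
\]
The function $f$ does not depend on $t$, and $\|f\|\leq C/k$ by \eqref{eq:orth}. By \eqref{eq:rho}, $|\partial^\alpha B_j|\leq C_\delta(L\lambda)^{|\alpha|}$ for $|\alpha|\leq3$. Since $\varphi_j=0$ on the support of $\zeta'$, \eqref{eq:WKB} gives
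\[
(-k^{-2}\Delta-1-V_t)U_t-f=-k^{-2}\mathcal S(\Delta B_j)_j .
\]
By \eqref{eq:orth} applied to $(L\lambda)^{-2}\Delta B_j$, the norm of this residual is at most $C_\delta L^2\lambda^2k^{-2}=o(k^{-1})$.

The function $U_t$ vanishes near every face of $\Omega$ except $x_1=1$. On that face,
\[
\cD_nU_t-\ri U_t=\mathcal S\big(\ri(\kappa_j^{-1}-1)B_j+k^{-1}\partial_1B_j\big)_j,
\]
which has norm at most $C\delta^2+o(1)$ by \eqref{eq:orth}. For $t\in\cT$, apply \eqref{eq:stab} to $R_{1+V_t}f-U_t$ and then use \eqref{eq:dis}. This gives
\begin{equation}\label{eq:close}
\|u_t-U_t\|\leq C(\delta^2+c_0)+o(1).
\end{equation}

\paragraph{Step 6: norms and inner products.}
By \eqref{eq:orth}, $\|U_t\|^2\leq\frac74+o(1)$. We have $v_j=t_{j\nu}$ on the support of $\psi(\lambda\,\cdot-\nu)$, and $\int\psi(\lambda y-\nu)^2dy=M/n$. Thus \eqref{eq:orth}, \eqref{eq:phase}, and \eqref{eq:rho} give
\[
(U_t,U_{t'})_S=\frac1n\sum_{j,\nu}\int_{-1/4}^{1/4}\exp\Big(\frac{\ri\kappa_j}{2\delta}(t_{j\nu}-t'_{j\nu})X(r)\Big)dr+O(\delta)+o(1).
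\]
On the interval of integration, $X'=1$. Each integral therefore equals $1/2$ if $t_{j\nu}=t'_{j\nu}$, and has modulus at most $4\delta$ otherwise. By \eqref{eq:close} and \eqref{eq:energy}, for $t,t'\in\cT$,
\begin{align*}
(u_t,u_{t'})_S&=\frac{\operatorname{eq}(t,t')}{2n}+O(\delta+c_0)+o(1),\\
\|u_t\|_\cH^2&\leq\frac94\cdot\frac74+O(\delta+c_0)+o(1).
\end{align*}
In particular $\|u_t\|_S^2=\frac12+O(\delta+c_0)+o(1)$. Since $63/16<4$ and $1/2>(7/10)^2$, the remaining assertions hold when $\delta$ and $c_0$ are small and $k$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Let $L:=\lceil(\re C_*m)^{5/4}\rceil$ and $q:=2L+1$. Since $m\leq k^{1/(8s)}$ and $5/32<1/6$, Lemma \ref{lem:beams} applies for large $k$. It gives $n\geq L\geq m$ and $n\geq ck^\gamma/(m^2\log k)$. Let $\cE':=\{1+V_t:t\in\cT\}$. Since $\|f\|\leq C/k$, we can choose the constant $\tau_0$ so that $\tau_0k\|f\|\leq1/5$.

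Fix $\mP$, and let $\mathcal X\subset L^2(S)$ consist of the restrictions to $S$ of elements of $\cH_N$. The matrix $\mA_{1+V_t}$ is affine in $t$, and $\bb$ does not depend on $t$. Hence
\[
p_j(t):=\big((\mP\mA_{1+V_t})^{j-1}\mP\bb\big)\big|_S,\qquad j=1,\dots,m,
\]
are $\mathcal X$-valued polynomials of degree less than $m$.

For $\epsilon=1+V_t\in\cE'$, the right-hand side of \eqref{eq:success} is at most $\frac15\leq\frac27\|u_t\|_S$. So if \eqref{eq:success} holds, then $t$ belongs to the set $\Sigma$ of Lemma \ref{lem:alg}. The proportion of such $t$ in $\cT$ is at most
\[
\frac{(C_*mq^{1/5})^n}{\frac12q^n}=2\big(C_*mq^{-4/5}\big)^n\leq2\re^{-n}\leq\re^{-n/2},
\]
where we used $n\geq L\geq2$. This proves the first assertion. A library that serves all of $\cE'$ must have at least $\re^{n/2}$ elements, which proves the second. \qed

\subsection{The solution operator under a random perturbation}\label{sec:born}

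A standard complex Gaussian vector $g\in\mathbb C^n$ has density $\pi^{-n}\re^{-|g|^2}$. We use two known inequalities. Each follows from its real version by separating real and imaginary parts.

\begin{itemize}
\item (Matrix Gaussian series \cite[Corollary 4.2]{Tr}.) If $B_i\in\mathbb C^{N\times N}$ and both $\sum_iB_i^*B_i$ and $\sum_iB_iB_i^*$ have norm at most $v^2$, then
\begin{equation}\label{eq:tropp}
\mathbb P\Big(\Big\|\sum_ig_iB_i\Big\|_2>\tau v\Big)\leq2N\re^{-\tau^2/2}\quad\text{for all }\tau\geq0 .
\end{equation}
\item (The Maurey--Pisier inequality \cite[Theorem 2.2]{Pi}.) If $F$ is a polynomial with values in a normed space, $g'$ is an independent copy of $g$, and $p\geq1$, then
\begin{equation}\label{eq:pisier}
\big(\mathbb E\|F(g)-\mathbb EF(g)\|^p\big)^{1/p}\leq\frac\pi2\big(\mathbb E\|F'(g)g'\|^p\big)^{1/p}.
\end{equation}
\end{itemize}

The Neumann series in \eqref{eq:resolvent} handles perturbations of size $c/k$. The next lemma shows that random perturbations can be larger by a factor of almost $\ell^{-1/2}$.

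\begin{lemma}\label{lem:born}
Let $\epsilon\in\cE$ and let $\ell$ be admissible. Let $\psi_1,\dots,\psi_n$, $n\leq k^5$, be real measurable functions, each supported in a single cube of $\cQ_\ell$, with $\sum_i|\psi_i|\leq1$ almost everywhere. For $g\in\mathbb C^n$, let $G(g):=\sum_ig_i\psi_i$.

There is a closed set $\cG=-\cG\subset\mathbb C^n$ of standard complex Gaussian measure at least $1/2$ such that, for $g\in\cG$, we have $\|G(g)\|_{L^\infty}\leq C\sqrt{\log k}$, and $R^N_{\epsilon+zG(g)}$ exists with
\[
\|R^N_{\epsilon+zG(g)}\|\leq Ck\quad\text{for all }z\in\mathbb C\text{ with }|z|\leq z_0:=\frac{c_1}{k\sqrt{\ell\log k}} .
\]
Here $c_1\in(0,1]$ and $C$ are independent of $\epsilon$, $\ell$, and the $\psi_i$.
\end{lemma}

\begin{proof}
Let $p_0:=\lceil\log k\rceil$.

\paragraph{Step 1: one random factor.}
Let $Y,Z$ be fixed operators on $L^2$ of rank at most $N$, and let $w,w'\in\cW_\ell$. Then $wYG(g')Zw'=\sum_ig_i'B_i$ with $B_i:=wY\psi_iZw'$. The $B_i$ vanish on the kernel of $Zw'$ and take values in the range of $wY$, so they can be regarded as $N\times N$ matrices.

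Let $Q(i)\in\cQ_\ell$ contain the support of $\psi_i$. Since $\|wY1_{Q(i)}\|^2\leq\ell\,\tn Y^2$ and $\sum_i\psi_i^2\leq1$,
\[
\sum_i\|B_iv\|^2\leq\ell\,\tn Y^2\sum_i\|\psi_iZw'v\|^2\leq\ell\,\tn Y^2\,\tn Z^2\,\|v\|^2\quad\text{for all }v\in L^2 .
\]
The same bound holds for $\sum_i\|B_i^*v\|^2$, because $\tn\cdot$ is invariant under taking adjoints. By \eqref{eq:tropp} and a union bound over $w,w'$,
\[
\mathbb P\big(\tn{YG(g')Z}>\tau\sqrt\ell\,\tn Y\,\tn Z\big)\leq2N|\cW_\ell|^2\re^{-\tau^2/2}\leq k^C\re^{-\tau^2/2}.
\]
Integrating this tail bound gives, for $1\leq p\leq p_0$,
\begin{equation}\label{eq:onefactor}
\big(\mathbb E\,\tn{YG(g')Z}^p\big)^{1/p}\leq\beta\,\tn Y\,\tn Z,\qquad\beta:=C\sqrt{\ell\log k}.
\end{equation}

\paragraph{Step 2: the terms of the Born series.}
Let $R:=R^N_\epsilon$ and $T_j(g):=(RG(g))^jR$. By Lemma \ref{lem:dis}, $\tn{T_0}\leq\mu_0:=Ck$. For $1\leq j\leq p_0$, let
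\[
\mu_j:=\big(\mathbb E\,\tn{T_j}^{p_0/j}\big)^{j/p_0}.
\]
The law of $g$ is invariant under $g\mapsto\re^{\ri\vartheta}g$, which multiplies $T_j$ by $\re^{\ri j\vartheta}$. Hence $\mathbb ET_j=0$ for $j\geq1$. Also
\[
T_j'(g)g'=\sum_{a+b=j-1}T_a(g)\,G(g')\,T_b(g),
\]
and each $T_a(g)$ has rank at most $N$. Apply \eqref{eq:pisier} with $p=p_0/j$, then \eqref{eq:onefactor} conditionally on $g$, and then H\"older's inequality, using $a/p_0+b/p_0\leq j/p_0$. The result is
\[
\mu_j\leq2\beta\sum_{a+b=j-1}\mu_a\mu_b .
\]
By induction, $\mu_j$ is at most $\mu_0(2\beta\mu_0)^j$ times the $j$th Catalan number. Thus $\mu_j\leq\mu_0(8\beta\mu_0)^j$.

\paragraph{Step 3: summing the series.}
Let $\cG$ be the set of $g$ such that
\[
\max_i|g_i|\leq\sqrt{6\log k}\qquad\text{and}\qquad\|T_j(g)\|\leq\mu_0(32\beta\mu_0)^j\quad\text{for }1\leq j\leq p_0 .
\]
This set is closed and symmetric. By the Gaussian tail bound and Markov's inequality, its complement has measure at most $k^{-1}+\sum_{j\geq1}4^{-j}\leq1/2$.

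Let $g\in\cG$ and $G:=G(g)$, so that $\|G\|_{L^\infty}\leq\sqrt{6\log k}$. Choose $c_1$ so that $z_0\leq(64\beta\mu_0)^{-1}$. For $|z|\leq z_0$ and $0\leq j\leq p_0$, we have $\|z^jT_j\|\leq2^{-j}\mu_0$. Since $\ell^{-1/2}\leq k^{1/4}$,
\[
\|(zRG)^{p_0+1}\|\leq2^{-p_0}\mu_0z_0\|G\|_{L^\infty}\leq C2^{-p_0}\ell^{-1/2}\leq\tfrac12 .
\]
Therefore $I-zRG$ is invertible. By \eqref{eq:resolvent},
\[
R^N_{\epsilon+zG}=\big(I-(zRG)^{p_0+1}\big)^{-1}\sum_{j=0}^{p_0}z^jT_j,
\]
and this operator has norm at most $4\mu_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Define $\ell$ by $\ell^{-1}:=\lceil(2\Lambda/c_1)^{1/(s+1/2)}\rceil$. Since $\Lambda\leq k^{6/5}\sqrt{\log k}$ and $s\geq2$, we have $\ell^{-1}\leq k^{1/2}$ for large $k$, so $\ell$ is admissible. With $z_0$ as in Lemma \ref{lem:born},
\begin{equation}\label{eq:ell}
\ell^s\leq\eta z_0/2,\qquad\ell^{-d}\leq C\Lambda^\gamma,\qquad\ell^{-1/2}\leq C\Lambda^{1/(2s+1)} .
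\end{equation}

\paragraph{Step 1: representing small $C^s$ functions.}
Let $r_0:=\lceil\log_2k\rceil$. As the functions $\psi_i$ in Lemma \ref{lem:born}, take
\[
c_2\,2^{-r/4}\,1_Q(x)\Big(\frac{x-x_Q}{2^{-r}\ell}\Big)^\alpha,\qquad0\leq r\leq r_0,\quad Q\in\cQ_{2^{-r}\ell},\quad|\alpha|<s .
\]
For a small constant $c_2$ they satisfy $\sum_i|\psi_i|\leq1$, and their number is at most $C(k/\ell)^d\leq k^5$.

Suppose that $Y$ is the difference of two elements of $\cE$ and $\|Y\|_{L^\infty}\leq\ell^s$. We claim that there is a real vector $y$ with
\begin{equation}\label{eq:rep}
\|Y-\ell^sG(y)\|_{L^\infty}\leq Ck^{-2}\qquad\text{and}\qquad|y|^2\leq C_3\ell^{-d},
\end{equation}
where $C_3$ is a constant. On each $Q\in\cQ_{2^{-r}\ell}$, let $Y_r$ be the Taylor polynomial of $Y$ of degree $s-1$ at $x_Q$. Set $Y_r=0$ outside $Q_0$, and $Y_{-1}:=0$. Then $\|Y-Y_r\|_{L^\infty}\leq C(2^{-r}\ell)^s$ for all $r\geq-1$.

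On each $Q\in\cQ_{2^{-r}\ell}$, the function $Y_r-Y_{r-1}$ is thus a polynomial of degree less than $s$ bounded by $C(2^{-r}\ell)^s$. By equivalence of norms on polynomials, its coefficients in the scaled monomials satisfy a bound of the same form. Summing over $0\leq r\leq r_0$ gives $Y_{r_0}=\ell^sG(y)$ with
\[
|y|^2\leq C\sum_{r\geq0}(2^r/\ell)^d\,2^{-2rs+r/2}\leq C_3\ell^{-d}.
\]
The series converges because $d-2s+1/2\leq-1/2$. This proves \eqref{eq:rep}.

\paragraph{Step 2: choosing the library.}
By \eqref{eq:KT}, there are an $\ell^s$-net $\cN_0$ and a $k^{-2}$-net $\cN_1$ with $\log|\cN_0|\leq C\ell^{-d}$ and $\log|\cN_1|\leq Ck^3$. For each $\epsilon_1\in\cN_1$, choose $\epsilon_0\in\cN_0$ within distance $\ell^s$. Let $y=y(\epsilon_1)$ satisfy \eqref{eq:rep} for $Y=\epsilon_1-\epsilon_0$, and let $\cG=\cG(\epsilon_1)$ be the set given by Lemma \ref{lem:born} for $\epsilon_1$. By a change of variables and the symmetry of $\cG$,
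\[
\mathbb P(g-y\in\cG)=\re^{-|y|^2}\,\mathbb E\big[1_\cG(g)\cosh\big(2\Re(g\cdot y)\big)\big]\geq\tfrac12\exp(-C_3\ell^{-d}).
\]
Draw $K:=\lceil2\exp(C_3\ell^{-d})(1+\log|\cN_1|)\rceil$ independent copies of $g$. For each $\epsilon_1$, the probability that none of them lies in $y+\cG$ is at most $(\re|\cN_1|)^{-1}$. Hence there are vectors $g^1,\dots,g^K$ such that, for every $\epsilon_1\in\cN_1$, some $g^i$ satisfies $g^i-y(\epsilon_1)\in\cG(\epsilon_1)$. Let
\[
\cL:=\big\{\mA_{\widetilde\epsilon}^{-1}\ :\ \widetilde\epsilon=\epsilon_0+\ell^sG(g^i),\ \epsilon_0\in\cN_0,\ 1\leq i\leq K,\ \mA_{\widetilde\epsilon}\text{ invertible}\big\}.
\]
By \eqref{eq:ell}, $\log|\cL|\leq C\ell^{-d}+C\log k\leq C\Lambda^\gamma$.

\paragraph{Step 3: convergence of the iteration.}
Given $\epsilon\in\cE$, choose $\epsilon_1\in\cN_1$ within distance $k^{-2}$, and take the corresponding $\epsilon_0$, $y$, and $g^i$ from Step 2. Let
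\[
\widetilde\epsilon:=\epsilon_0+\ell^sG(g^i),\qquad W:=\widetilde\epsilon-\epsilon,\qquad G:=G(g^i-y).
\]
By \eqref{eq:rep}, $\|W-\ell^sG\|_{L^\infty}\leq Ck^{-2}$. Hence, by \eqref{eq:ell} and Lemma \ref{lem:born},
\begin{equation}\label{eq:W}
\|W\|_{L^\infty}\leq C\eta\,k^{-1}\ell^{-1/2}.
\end{equation}
Let $|z|\leq2/\eta$. Then $|z|\ell^s\leq z_0$, and so $\|R^N_{\epsilon_1+z\ell^sG}\|\leq Ck$ by Lemma \ref{lem:born}. Furthermore,
\[
\|(\epsilon+zW)-(\epsilon_1+z\ell^sG)\|_{L^\infty}\leq C\eta^{-1}k^{-2}\leq Ck^{-9/5}.
\]
By \eqref{eq:resolvent} and the Neumann series, $R(z):=R^N_{\epsilon+zW}$ exists and $\|R(z)\|\leq Ck$. The functions $\epsilon+zW$ are uniformly bounded by \eqref{eq:W}, so \eqref{eq:energy} gives $\|R(z)\|_{L^2\to\cH}\leq Ck$. In particular, $\mP:=\mA_{\widetilde\epsilon}^{-1}$ exists and belongs to $\cL$.

The function $R(z)$ is holomorphic for $|z|<2/\eta$. By \eqref{eq:resolvent}, its Taylor series at $z=1$ is $\sum_{j\geq0}(z-1)^j(\widetilde RW)^j\widetilde R$, where $\widetilde R:=R(1)$. Cauchy's estimate on the circle $|z-1|=1/\eta$ gives
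\[
\|(\widetilde RW)^j\widetilde R\|_{L^2\to\cH}\leq Ck\eta^j\quad\text{for all }j\geq0 .
\]
By \eqref{eq:iter}, $\mI-\mP\mA_\epsilon$ acts on $\cH_N$ as $-\widetilde RW$. Therefore
\[
\|(\mI-\mP\mA_\epsilon)^m\|_\mD\leq\|(\widetilde RW)^{m-1}\widetilde R\|_{L^2\to\cH}\|W\|_{L^\infty}\leq C\ell^{-1/2}\eta^m,
\]
and \eqref{eq:up1} follows from \eqref{eq:ell}. Finally, evaluating the Taylor series at $z=0$ gives
\[
R^N_\epsilon f-\bx^m=(-\widetilde RW)^mR(0)f=\sum_{j\geq m}(-\widetilde RW)^j\widetilde Rf .
\]
Since $\eta\leq1/2$, this proves \eqref{eq:up2}. \qed

\end{document}
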